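\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\FM}{\e[\Delta_M]}
\newcommand{\FMAP}{\e[\Delta_{\mathrm{MAP}}]}
\allowdisplaybreaks

\begin{document}

\title{Limits of Structured Estimators: A Fourth-Power Law for the Freshness of Finite Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monitor queries a finite irreducible continuous-time Markov chain and is answered without delay. Liyanaarachchi, Ulukus and Akar proved that, under Poisson sampling of a chain with a unique most likely stationary state, their $\tau^*$-MAP estimator is at least as fresh as the martingale estimator, which holds the last sample. We determine the worst-case order of the gain that any estimator can achieve. Under renewal sampling independent of the source, we prove that the binary freshness of every estimator is at most the fourth root of the martingale freshness. For Poisson sampling, we construct chains of arbitrarily small freshness that meet this bound within a factor of two. The largest multiplicative gain on $S$ states is then $\Theta(S^{3/4})$, whereas its supremum over time-reversible chains is exactly $(1+\sqrt S)/2$. Up to a constant, the fourth-root bound also holds when the martingale estimator uses Poisson sampling and its competitor queries adaptively at the same average rate.
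\end{abstract}

\section{Introduction}
In a pull-based update system, the monitor learns the state $X(t)$ of a source only by asking for it, and relies on an estimate $\hat X(t)$ between queries. For Markov sources, a standard performance measure is the mean binary freshness
\begin{align}
\e[\Delta]=\limsup_{t_0\to\infty}\frac1{t_0}\int_0^{t_0}\pr\big(X(t)=\hat X(t)\big)\,dt .
\end{align}
Its complement $1-\e[\Delta]$ is the long-run error probability.

The simplest choice of $\hat X(t)$ is the last sample. This is called the martingale estimator, and its freshness is denoted by $\FM$. The best choice is the maximum a posteriori probability (MAP) estimator, which requires a model of the source. Liyanaarachchi, Ulukus and Akar \cite{lua} proposed structured estimators that lie between the two. For a continuous-time Markov chain (CTMC) with a unique stationary maximum, sampled at Poisson times, they proved that their $\tau^*$-MAP estimator satisfies \cite[Theorem 3]{lua}
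\begin{align}
\FM\le\e[\Delta_{\tau^*}].\label{eq:source}
\end{align}
This gives the sign of the gain. It does not say how large the gain can be, or how far either estimator can fall below the optimum.

We answer both questions for finite irreducible CTMCs with instantaneous responses. Under any renewal sampling that is independent of the source, we strengthen \eqref{eq:source} to
\begin{align}
\FM\le\e[\Delta_{\tau^*}]\le\FMAP\le\FM^{1/4}.\label{eq:chain}
\end{align}
The last inequality is our main result. It needs neither reversibility nor a unique stationary maximum, and it does not involve the number of states $S$ or any rate. We show that its exponent is optimal under Poisson sampling, and that the worst-case ratio $\FMAP/\FM$ is of order $S^{3/4}$. The estimators of \cite{lua} can gain only a factor $O(\sqrt S)$. We also bound the freshness of every adaptive query policy in terms of the martingale freshness under Poisson sampling at the same rate. Finally, for time-reversible chains under renewal sampling, we find the exact worst case, in which the exponent is $1/2$.

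\section{Related Work}
The martingale freshness of a CTMC under Poisson queries was computed in \cite{au}. The closest works to ours are \cite{lua} and its sequels \cite{multi,beyond}. The sequels introduce multi-stage $p$-MAP estimators, show that these realize the MAP estimator for time-reversible chains, give an integral formula for the freshness of a general estimator, and optimize state-dependent query rates. Waiting strategies under delays are treated in \cite{perceived}, and \cite{survey} surveys the area. In discrete time, \cite{lp} identifies sources for which the MAP and martingale estimators coincide, and \cite{zas} studies an estimator that switches early to the stationary mode. These works evaluate or optimize the performance for a given source. We are not aware of an earlier sharp bound on the gain that holds for all finite CTMCs.

Our result for time-reversible chains is an adaptation of the Cover--Hart bound for nearest neighbor classification \cite{ch}. The same inequality is known for the pretty good measurement \cite{renes}. That argument views the sample and the current state as conditionally independent and identically distributed, which is possible by reversibility. Its conclusion is false for general chains. We replace it with an inequality for two independent copies of the chain observed with a time lag. Meetings of independent copies are a classical subject, see for example \cite{aldous}, but we do not know of this inequality in the literature. Our extremal sources use Erlang chains as nearly deterministic delays, a standard device that \cite{lua} applies to the timer of the estimator.

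\section{Preliminaries}
Throughout, $X(t)$ is an irreducible CTMC on $\{1,\dots,S\}$ with $S\ge2$. It has generator $Q=(q_{ij})$, transition matrix $P(t)=e^{Qt}$ and stationary distribution $\pi$, and $X(0)\sim\pi$. Distributions are row vectors, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. The chain is time-reversible if $\pi_iq_{ij}=\pi_jq_{ji}$ for all $i,j$.

Fix a state $i^*$ that maximizes $\pi_i$. If there is only one such state, the chain has a \emph{unique stationary maximum}. In that case there is a finite time beyond which $i^*$ maximizes every row of $P(t)$ \cite[Lemma 1]{lua}, and we let $\tau^*$ be the least such time.

We use three functions of the age $t$ of a sample,
\begin{align}
m(t)=\sum_i\pi_iP_{ii}(t),\qquad
f(t)=\sum_i\pi_i\max_jP_{ij}(t),\qquad
c(t)=\sum_{i,j}\pi_iP_{ij}(t)^2 .
\end{align}
The first two are the success probabilities of the martingale and MAP estimators. The third is the probability that two independent continuations of the same sample agree. By Jensen's inequality,
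\begin{align}
c(t)\ge\sum_i\pi_i\max_jP_{ij}(t)^2\ge f(t)^2.\label{eq:cf}
\end{align}

Let $M_j(u)=\int_0^uP_{jj}(h)\,dh$. In the next three lemmas, $\nu$ is an arbitrary distribution and $p(t)=\nu P(t)$.

\begin{lemma}\label{lem:occ}
For every state $j$ and every $u\ge0$, we have $\int_0^up_j(h)\,dh\le M_j(u)$.
\end{lemma}

This fact is standard. If $\sigma_j$ is the hitting time of $j$ from $\nu$, the strong Markov property shows that the left side equals $\e[M_j((u-\sigma_j)^+)]$. The next lemma is the key step. It says that a lag of $h$ between two independent copies destroys at most $h/2$ of the expected time they spend together, however fast the chain moves.

\begin{lemma}\label{lem:lag}
For $L>0$ and $0\le h\le2L$,
\begin{align}
\int_0^{L-h/2}\langle p(t),p(t+h)\rangle\,dt\ \ge\ \int_0^L\|p(t)\|^2dt-\frac h2 .\label{eq:lag}
\end{align}
\end{lemma}

Integrating over the lag turns agreement of two copies into time spent by one copy in its starting state.

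\begin{lemma}\label{lem:main}
Let $L>0$ and $C=\int_0^L\|p(t)\|^2dt$. For $0\le H\le2L$,
\begin{align}
HC-\frac{H^2}4\le\int_0^L\sum_jp_j(t)\,M_j\big(\min\{H,2(L-t)\}\big)\,dt .\label{eq:main}
\end{align}
\end{lemma}

Lemmas \ref{lem:lag} and \ref{lem:main} are proved in Appendix \ref{app:lag}.

\section{Sampling Policies and Estimators}
The monitor samples at times $0=T_0<T_1<\cdots$ and receives $X(T_n)$ at time $T_n$. It may use a random seed independent of the source. Let $G(t)$ be the last sampling time up to $t$, and let $\delta(t)=t-G(t)$. An \emph{estimator} is any measurable function of the current time, the seed, and the samples and sampling times so far.

\subsection{Renewal Sampling}
Under \emph{renewal sampling}, the gaps $T_{n+1}-T_n$ are independent copies of a positive random variable $Y$ with finite mean $1/\mu$, and they are independent of the source. Poisson sampling and periodic sampling are special cases. By the renewal reward theorem, the long-run average of $\e[v(\delta(t))]$ for a bounded measurable $v$ is
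\begin{align}
\mu\,\e\left[\int_0^Yv(t)\,dt\right]=\int_0^\infty a(t)v(t)\,dt,\qquad a(t)=\mu\,\pr(Y>t).\label{eq:renewal}
\end{align}
Here $a$ is a probability density. Given the sampling times, $X(G(t))$ has law $\pi$. The freshness formulas below are for renewal sampling and follow from these two facts. For the Poisson case, see \cite[Theorems 4 and 5]{beyond}.

\subsection{Martingale Estimator}
This is $\hat X_M(t)=X(G(t))$. Its freshness is
\begin{align}
\FM=\int_0^\infty a(t)m(t)\,dt=\sum_j\pi_jr_j,\qquad r_j=\mu\,\e[M_j(Y)].
\end{align}
Lemma \ref{lem:occ} with $\nu=\pi$ gives
\begin{align}
r_j\ge\pi_j,\qquad\text{and hence}\qquad\FM\ge\|\pi\|^2\ge1/S.\label{eq:floor}
\end{align}

\subsection{Timer Estimators}
After each sample, the monitor draws an independent timer $\Theta$ from a fixed law on $[0,\infty]$. It holds the sample while $\delta(t)\le\Theta$ and outputs $i^*$ afterwards. Exponential, Erlang and constant timers give the exponential, Erlang and $\tau$-MAP estimators of \cite{lua}. The freshness satisfies
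\begin{align}
\e[\Delta_\Theta]-\FM=\int_0^\infty a(t)\,\pr(\Theta<t)\big(\pi_{i^*}-m(t)\big)\,dt.\label{eq:timer}
\end{align}

\subsection{MAP Estimator}
Given the information of the monitor, the law of $X(t)$ is row $X(G(t))$ of $P(\delta(t))$. The MAP estimator outputs a state that maximizes this row. Therefore every estimator, including the $p$-MAP estimators of \cite{multi,beyond}, satisfies
\begin{align}
\e[\Delta]\le\FMAP=\int_0^\infty a(t)f(t)\,dt.\label{eq:map}
\end{align}

\subsection{Adaptive Sampling}
Under \emph{adaptive sampling}, the gap $T_{n+1}-T_n\in(0,\infty]$ is any measurable function of the seed and of the samples received up to $T_n$. This includes the state-dependent policies of \cite{multi,beyond}. The policy has \emph{rate at most $\mu$} if $\limsup_{t_0\to\infty}\e[N(t_0)]/t_0\le\mu$, where $N(t_0)$ counts the samples in $[0,t_0)$.

\section{Main Results}
We begin with the bound that holds for all sources and all estimators.

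\begin{theorem}\label{thm:four}
For every finite irreducible CTMC under renewal sampling, every estimator satisfies
\begin{align}
\e[\Delta]^4&\le\FM,\label{eq:four}\\
1-\FM&\le\tfrac32\big(1-\e[\Delta]^2\big).\label{eq:err}
\end{align}
\end{theorem}

Appendix \ref{app:four} contains the proof. Combining \eqref{eq:four} with \eqref{eq:floor}, and using $1-x^2\le2(1-x)$ in \eqref{eq:err}, we get the following.

\begin{corollary}\label{cor:ratio}
Under renewal sampling, every estimator satisfies
\begin{align}
\e[\Delta]\le S^{3/4}\,\FM\qquad\text{and}\qquad1-\FM\le3\big(1-\e[\Delta]\big).
\end{align}
\end{corollary}

Thus no estimator reduces the error probability by more than a factor of three. We next locate the estimators of \cite{lua} within these limits.

\begin{theorem}\label{thm:timer}
For every finite irreducible CTMC under renewal sampling, every timer estimator satisfies
\begin{align}
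\e[\Delta_\Theta]\le\FM+\pi_{i^*}(1-\pi_{i^*})\le\left(1+\frac{\sqrt{S-1}}2\right)\FM.\label{eq:timerbound}
\end{align}
If the chain has a unique stationary maximum, then \eqref{eq:chain} holds. In particular, $\e[\Delta_{\tau^*}]\ge\FMAP^4$.
\end{theorem}

The proof is in Appendix \ref{app:timer}. The exponents $4$ and $3/4$ are both optimal, already in the model of \cite{lua}.

\begin{theorem}\label{thm:sharp}
Consider Poisson sampling at any fixed rate $\mu>0$.
\begin{enumerate}
\item[(a)] There is a sequence of finite irreducible CTMCs along which
\begin{align}
\FM\to0,\qquad\FMAP\ge\tfrac12\,\FM^{1/4},\qquad\sup_\Theta\frac{\e[\Delta_\Theta]}{\FM}\to1,
\end{align}
where the supremum is over all timer laws.
\item[(b)] For every sufficiently large $S$, there is an irreducible $S$-state CTMC with $\FMAP\ge\frac1{12}S^{3/4}\,\FM$.
\end{enumerate}
All of these chains can be chosen to have a unique stationary maximum.
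\end{theorem}

The construction is in Appendix \ref{app:sharp}. By part (a), no bound of the form $\FMAP^\gamma\le K\,\FM$ with constants $\gamma<4$ and $K$ holds for all chains. This remains so if $\FM$ is replaced by the freshness of the best timer estimator.

One might hope to escape the fourth-power law by also choosing the query times from the observations. The next theorem, proved in Appendix \ref{app:adaptive}, rules this out.

\begin{theorem}\label{thm:adaptive}
Let $\FM$ be the martingale freshness of a finite irreducible CTMC under Poisson sampling at rate $\mu$. For the same chain, every adaptive sampling policy of rate at most $\mu$, with any estimator, satisfies
\begin{align}
\e[\Delta]^4\le\big(1+2\,\e[\Delta]^2\big)\,\FM\le3\,\FM.
\end{align}
\end{theorem}

We now specialize to time-reversible chains. Define
\begin{align}
\varphi(x)=x^2+\frac{(1-x)^2}{S-1}.
\end{align}

\begin{theorem}\label{thm:rev}
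For every time-reversible irreducible $S$-state CTMC under renewal sampling, $\FM\ge\varphi(\FMAP)$. Consequently,
\begin{align}
\FMAP^2\le\FM,\qquad1-\FM\le2\big(1-\FMAP\big),\qquad\FMAP\le\frac{1+\sqrt S}2\,\FM.\label{eq:rev}
\end{align}
Conversely, fix any renewal sampling law and any $x\in(1/S,1)$. There is a sequence of such chains, each with a unique stationary maximum, along which $\FMAP\to x$, $\e[\Delta_{\tau^*}]\to x$ and $\FM\to\varphi(x)$. Hence the factors $2$ and $(1+\sqrt S)/2$ are optimal.
\end{theorem}

Appendix \ref{app:rev} contains the proof. Among reversible chains, the $\tau^*$-MAP estimator therefore approaches the largest possible gain. Among general chains it cannot, by Theorems \ref{thm:timer} and \ref{thm:sharp}.

\section{Numerical Examples}
Both examples are evaluations of closed-form expressions. First take $S=100$, with one state of stationary probability $0.1$ and $99$ equally likely others, and let the source redraw its state from $\pi$ at rate $q$. Under Poisson sampling,
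\begin{align}
\FM=\frac1{55}+\frac{54}{55}\cdot\frac\mu{\mu+q}.
\end{align}
As $q/\mu\to\infty$, the $\tau^*$-MAP freshness tends to $0.1$. The gain tends to $5.5$, which is the bound in Theorem \ref{thm:rev}.

The second example shows that the averaging over ages in Theorem \ref{thm:four} is essential. Let the source move around a directed ring at unit rate, and let $S\to\infty$. Then $m(t)\to e^{-t}$ and $f(t)\to\max_ke^{-t}t^k/k!$. At $t=20$, these limits give $m\approx2.1\times10^{-9}$ and $f^4\approx6.2\times10^{-5}$. So \eqref{eq:four} is false at a single fixed age.

\section{Conclusion}
For finite irreducible CTMCs with renewal sampling and instantaneous responses, the martingale freshness is at least the fourth power of the optimal freshness. Under time reversibility it is at least the square. Both exponents are optimal under Poisson sampling, and the worst-case gains are $\Theta(S^{3/4})$ and $(1+\sqrt S)/2$, respectively. Two constants remain undetermined for general chains. The worst-case value of $\FMAP/\FM^{1/4}$ as $\FM\to0$ lies between $1/2$ and $1$, and the worst-case ratio of the two error probabilities lies between $2$ and $3$. Systems with transmission delays are another open direction.

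\appendices
\section{Proofs of Lemmas \ref{lem:lag} and \ref{lem:main}}\label{app:lag}
Denote the left side of \eqref{eq:lag} by
\begin{align}
J(h)=\int_0^{L-h/2}\nu P(h)P(t)P(t)^T\nu^T\,dt .
\end{align}
Since $J(0)=\int_0^L\|p(t)\|^2dt$, it suffices to show that $J'(h)\ge-1/2$. With $s=L-h/2$,
\begin{align}
J'(h)=\nu P(h)\left[\int_0^sP(t)QP(t)^Tdt-\frac12P(s)P(s)^T\right]\nu^T .
\end{align}
Substituting $P(s)P(s)^T=I+\int_0^sP(t)(Q+Q^T)P(t)^Tdt$ gives
\begin{align}
J'(h)=-\frac12\,\nu P(h)\big[I+A(s)\big]\nu^T,\qquad A(s)=\int_0^sP(t)(Q^T-Q)P(t)^Tdt .
\end{align}
Both $\nu P(h)$ and $\nu$ are probability vectors, so it is enough to show that every entry of $I+A(s)$ is at most $1$. The matrix $A(s)$ is antisymmetric, so its diagonal is zero and the diagonal entries of $I+A(s)$ equal $1$.

For the other entries, observe that
\begin{align}
QA(s)+A(s)Q^T=\int_0^s\frac{d}{dt}\Big[P(t)(Q^T-Q)P(t)^T\Big]dt=A'(s)-(Q^T-Q).
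\end{align}
Take the $(x,y)$ entry with $x\ne y$. The rows of $Q$ sum to zero and $A_{xx}=A_{yy}=0$, so
\begin{align}
A'_{xy}=\sum_{k\ne x,y}q_{xk}(A_{ky}-A_{xy})+\sum_{k\ne x,y}q_{yk}(A_{xk}-A_{xy})+q_{xy}(-1-A_{xy})+q_{yx}(1-A_{xy}),\label{eq:backward}
\end{align}
with $A_{xy}(0)=0$.

Now run two independent copies of the source from $x$ and $y$, and stop when they first meet. This is a finite CTMC on the ordered pairs of distinct states, together with two absorbing states that record which copy jumped onto the other. Assign the value $-1$ if the first copy jumped, $+1$ if the second copy jumped, and $0$ to every unabsorbed pair. The expected value at time $s$ satisfies Kolmogorov's backward equation, which is exactly \eqref{eq:backward}, with zero initial condition. By uniqueness for linear differential equations, this expected value equals $A_{xy}(s)$. Hence $|A_{xy}(s)|\le1$, which proves Lemma \ref{lem:lag}.

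For Lemma \ref{lem:main}, integrate \eqref{eq:lag} over $h\in[0,H]$ and exchange the order of integration:
\begin{align}
HC-\frac{H^2}4\le\int_0^L\sum_jp_j(t)\int_0^{\min\{H,2(L-t)\}}p_j(t+h)\,dh\,dt .
\end{align}
Lemma \ref{lem:occ}, with initial distribution $p(t)$, bounds the inner integral and gives \eqref{eq:main}.

\section{Proof of Theorem \ref{thm:four}}\label{app:four}
We first treat one sampling interval of length $L$. Write $\bar m(L)=\frac1L\int_0^Lm(t)\,dt$ and $\bar c(L)=\frac1L\int_0^Lc(t)\,dt$. Apply Lemma \ref{lem:main} with $\nu$ concentrated at $i$, and average over $i\sim\pi$. Since $\sum_i\pi_iP_{ij}(t)=\pi_j$ and $\sum_j\pi_jM_j(u)=\int_0^um(h)\,dh$, we get, for $0\le H\le2L$,
\begin{align}
HL\,\bar c(L)-\frac{H^2}4\le\int_0^L\int_0^{\min\{H,2(L-t)\}}m(h)\,dh\,dt=\int_0^H\Big(L-\frac h2\Big)m(h)\,dh.\label{eq:avg}
\end{align}

Let $g(h)=1-m(h)=\pr(X(0)\ne X(h))$. Stationarity and the union bound give $g(h)\le g(u)+g(h-u)$ for $0\le u\le h$. Integrating over $u$ gives $hg(h)\le2\int_0^hg(u)\,du$. Integrating again over $h\in[0,L]$ gives $\int_0^Lhg(h)\,dh\le2\int_0^L(L-h)g(h)\,dh$, that is,
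\begin{align}
\int_0^Lhg(h)\,dh\le\frac{2L}3\int_0^Lg(h)\,dh .
\end{align}
Taking $H=L$ in \eqref{eq:avg} now yields
\begin{align}
L^2\bar c(L)-\frac{L^2}4\le\frac{3L^2}4-\int_0^L\Big(L-\frac h2\Big)g(h)\,dh\le\frac{3L^2}4-\frac{2L^2}3\big(1-\bar m(L)\big).
\end{align}
Therefore
\begin{align}
1-\bar m(L)\le\tfrac32\big(1-\bar c(L)\big).\label{eq:high}
\end{align}
We also have
\begin{align}
\bar m(L)\ge\bar c(L)^2.\label{eq:low}
\end{align}
Indeed, if $\bar c(L)\ge1/2$, then $3/2\le1+\bar c(L)$, and \eqref{eq:low} follows from \eqref{eq:high}. If $\bar c(L)<1/2$, take $H=2L\bar c(L)\le L$ in \eqref{eq:avg}. The left side is then $L^2\bar c(L)^2$, and the right side is at most $L^2\bar m(L)$.

To pass to renewal sampling, let $Y^*$ have the length-biased law $\pr(Y^*\in dy)=\mu y\,\pr(Y\in dy)$. By \eqref{eq:renewal}, $\FM=\e[\bar m(Y^*)]$. By \eqref{eq:renewal}, \eqref{eq:cf}, Jensen's inequality and \eqref{eq:map},
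\begin{align}
\e[\bar c(Y^*)]=\int_0^\infty a(t)c(t)\,dt\ge\int_0^\infty a(t)f(t)^2dt\ge\FMAP^2\ge\e[\Delta]^2 .
\end{align}
Averaging \eqref{eq:high} over $L=Y^*$ proves \eqref{eq:err}. Averaging \eqref{eq:low} gives
\begin{align}
\FM\ge\e\big[\bar c(Y^*)^2\big]\ge\big(\e[\bar c(Y^*)]\big)^2\ge\e[\Delta]^4,
\end{align}
which is \eqref{eq:four}.

\section{Proof of Theorem \ref{thm:timer}}\label{app:timer}
We have $\pi_{i^*}-m(t)\le\pi_{i^*}(1-P_{i^*i^*}(t))$, and the right side is nonnegative. Hence \eqref{eq:timer} and \eqref{eq:floor} give
\begin{align}
\e[\Delta_\Theta]-\FM\le\pi_{i^*}(1-r_{i^*})\le\pi_{i^*}(1-\pi_{i^*}).
\end{align}
By \eqref{eq:floor}, the Cauchy--Schwarz inequality and the inequality of arithmetic and geometric means,
\begin{align}
\FM\ge\|\pi\|^2\ge\pi_{i^*}^2+\frac{(1-\pi_{i^*})^2}{S-1}\ge\frac{2\pi_{i^*}(1-\pi_{i^*})}{\sqrt{S-1}} .
\end{align}
This proves \eqref{eq:timerbound}.

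For the first inequality in \eqref{eq:chain} we follow \cite{lua}. If $t>\tau^*$, then $m(t)\le\sum_i\pi_iP_{ii^*}(t)=\pi_{i^*}$, so \eqref{eq:timer} is nonnegative for $\Theta=\tau^*$. The other two inequalities are \eqref{eq:map} and \eqref{eq:four}.

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
The source alternates between pauses in slow states and much longer, nearly deterministic runs through fast states. A sample almost immediately stops being the current state. However, it lets the monitor predict which pause is due for a long time afterwards.

\subsection{Construction}
Let $n$ be large and $\alpha=n^{-1/2}$. Multiplying $Q$ and $\mu$ by the same constant only changes the unit of time, so we may assume $\mu=2/n$. The chain is a directed cycle made of $b$ blocks. Block $v$ consists of one \emph{slow} state with exit rate $1/\alpha$, followed by $\ell_v$ \emph{fast} states, each with exit rate $\ell_v$. The time to cross the block has mean $1+\alpha$ and variance $1/n+1/\ell_v$. We use two choices of parameters.
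\begin{itemize}
\item For (a), take $b=n^2$ and $\ell_v=n^2$, and set $\eta=0$.
\item For (b), take $b=n=\lfloor\sqrt S\rfloor$ and divide the $S$ states among the blocks as evenly as possible. Then $n-1\le\ell_v\le n+1$. Set $\eta=1$.
\end{itemize}
In both cases $n/b\to\eta$, and $n/\ell_v\to\eta$ uniformly in $v$.

\subsection{Martingale Freshness}
Let $q_j$ be the exit rate of state $j$, and put
\begin{align}
D=\sum_j\frac1{q_j}=b(1+\alpha),\qquad V=\sum_j\frac1{q_j^2}=\frac{b(1+\eta+o(1))}n .
\end{align}
On a directed cycle, $\pi_j=1/(q_jD)$. The number $r_j$ is the probability that the chain, started at $j$, is at $j$ when an independent exponential clock of rate $\mu$ rings. The clock rings during the first sojourn with probability $\mu/(\mu+q_j)$. It survives a full lap with probability $z=\prod_l(1+\mu/q_l)^{-1}\le(1+\mu D)^{-1}$. Therefore
\begin{align}
r_j=\frac{\mu}{(\mu+q_j)(1-z)}\le\frac{\mu+1/D}{q_j},
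\end{align}
and so
\begin{align}
\FM\le\Big(\mu+\frac1D\Big)\frac VD=\frac{(2+\eta)(1+\eta)+o(1)}{n^2}.\label{eq:upper}
\end{align}

\subsection{MAP Freshness}
Suppose that state $i$ is sampled at time $0$. Let $0<\theta_1<\theta_2<\cdots$ be the later entrance times into slow states. The state $j_k$ entered at $\theta_k$ is determined by $i$ and $k$. The means $\bar\theta_k=\e[\theta_k]$ are spaced $1+\alpha$ apart, and $\bar\theta_k\le k(1+\alpha)$.

Consider the estimator that outputs $j_k$ whenever the age is in the window $(\bar\theta_k-\frac12,\bar\theta_k+\frac12)$, and outputs $i$ at all other ages. The windows are disjoint, so this is well defined. Its freshness is $\sum_i\pi_iF_i$, where
\begin{align}
F_i=\int_0^\infty\mu e^{-\mu t}\,\pr\big(X(t)\text{ equals the output at age }t\mid X(0)=i\big)\,dt .
\end{align}
For each chain, let $i$ minimize $F_i$, so that $\FMAP\ge F_i$.

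The sojourn that starts at $\theta_k$ has length $\alpha E_k$, where $E_k$ is exponential with mean one and independent of $\theta_k$. On the event $\Omega_k=\{|\theta_k-\bar\theta_k|+\alpha E_k<\frac12\}$, the whole sojourn lies in the $k$th window. Writing $w_k=\e[E_k\mathbf 1_{\Omega_k}]$ and using $\mu=2/n$, we get
\begin{align}
\frac{F_i}\alpha\ge\mu\sum_{k\ge1}e^{-\mu(k(1+\alpha)+1/2)}w_k=\int_0^\infty2e^{-\mu(\lceil nx\rceil(1+\alpha)+1/2)}\,w_{\lceil nx\rceil}\,dx.\label{eq:riemann}
\end{align}

Fix $x>0$ and let $k=\lceil nx\rceil$. The time $\theta_k$ is a sum of independent exponential holding times, which cover $k-1$ whole blocks and at most one more block. Its variance therefore tends to $(1+\eta)x$. For $n\ge3$, each holding time has mean at most $\alpha$, so the third absolute central moments sum to $O(\alpha\operatorname{Var}\theta_k)=o(1)$. By Lyapunov's central limit theorem, $\theta_k-\bar\theta_k$ converges in distribution to $\sqrt{1+\eta}\,B_x$, where $B$ is a standard Brownian motion. Conditioning on $E_k$ and using dominated convergence gives
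\begin{align}
w_{\lceil nx\rceil}\to\pr(|B_x|<y),\qquad y=\frac1{2\sqrt{1+\eta}} .
\end{align}
Brownian motion at an independent exponential time of rate $2$ has characteristic function $4/(4+\omega^2)$, and hence density $e^{-2|u|}$. Thus $\int_0^\infty2e^{-2x}\pr(|B_x|<y)\,dx=1-e^{-2y}$. Fatou's lemma applied to \eqref{eq:riemann} now gives
\begin{align}
\FMAP\ge\frac{1-e^{-1/\sqrt{1+\eta}}-o(1)}{\sqrt n}.\label{eq:lower}
\end{align}

\subsection{Comparison}
In the chains above, the slow states tie for the stationary maximum. Slightly lowering the exit rate of one of them makes the maximum unique. The vector $\pi$ is continuous in the rates, and so are $\FM$ and $\FMAP$ by dominated convergence. A small enough change therefore preserves \eqref{eq:upper}, \eqref{eq:lower} and the bound $\pi_{i^*}<\alpha/b$.

For (a), we have $\eta=0$. Then $\FM\to0$ and
\begin{align}
\liminf_{n\to\infty}\frac{\FMAP}{\FM^{1/4}}\ge\frac{1-e^{-1}}{2^{1/4}}>0.53 .
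\end{align}
Discarding finitely many chains gives the second claim. By Theorem \ref{thm:four} and \eqref{eq:lower}, $\FM$ is at least a constant multiple of $n^{-2}$, while $\pi_{i^*}<n^{-5/2}$. So \eqref{eq:timerbound} gives $\e[\Delta_\Theta]\le(1+o(1))\FM$ uniformly over timers. The timer $\Theta=\infty$ attains $\FM$, which completes the third claim.

For (b), we have $\eta=1$ and $n^2/S\to1$, so
\begin{align}
\liminf_{S\to\infty}\frac{\FMAP}{S^{3/4}\,\FM}\ge\frac{1-e^{-1/\sqrt2}}6>\frac1{12}.
\end{align}
The last step holds because $1/\sqrt2>\ln2$.

\section{Proof of Theorem \ref{thm:adaptive}}\label{app:adaptive}
Adaptively chosen samples need not have law $\pi$. We therefore apply Lemma \ref{lem:main} separately to each interval, and use only the stationarity of the source itself.

Here $r_j=\int_0^\infty\mu e^{-\mu h}P_{jj}(h)\,dh$ and $\FM=\sum_j\pi_jr_j$. Let $U_j(t)=\int_0^\infty\mu e^{-\mu h}P_{jj}(t+h)\,dh$. Apply Lemma \ref{lem:occ} with $\nu$ equal to row $j$ of $P(t)$, and average over an exponential $u$ of rate $\mu$. This gives $0\le U_j(t)\le r_j$. Since $P_{jj}=U_j-U_j'/\mu$,
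\begin{align}
M_j(u)=\int_0^uU_j(t)\,dt+\frac{U_j(0)-U_j(u)}\mu\le\Big(u+\frac1\mu\Big)r_j.\label{eq:linear}
\end{align}

Fix $t_0>0$. The rate constraint implies $\e[N(t_0)]<\infty$. All sums over $n$ below are restricted to $T_n<t_0$. Let $L_n=\min\{T_{n+1},t_0\}-T_n$, so that $\sum_nL_n=t_0$. Let $p^n(s)$ be row $X(T_n)$ of $P(s)$, and define
\begin{align}
C_n=\int_0^{L_n}\|p^n(s)\|^2ds,\qquad\rho_n=\int_0^{L_n}\sum_jp^n_j(s)r_j\,ds,\qquad\kappa=\frac1{t_0}\e\Big[\sum_nC_n\Big].
\end{align}
Each $T_n$ is a stopping time for the filtration generated by the source and the seed. The length $L_n$ and the estimates on the $n$th interval are determined at time $T_n$. By the strong Markov property, $X(T_n+s)$ has conditional law $p^n(s)$ given the past up to $T_n$. Hence
\begin{align}
\e\Big[\sum_n\rho_n\Big]=\e\left[\int_0^{t_0}r_{X(t)}\,dt\right]=t_0\,\FM.\label{eq:rho}
\end{align}
Let $F=\frac1{t_0}\int_0^{t_0}\pr(X(t)=\hat X(t))\,dt$. The same conditioning, the bound $\max_jp^n_j(s)\le\|p^n(s)\|$ and the Cauchy--Schwarz inequality give
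\begin{align}
F\le\frac1{t_0}\e\Big[\sum_n\int_0^{L_n}\|p^n(s)\|\,ds\Big]\le\sqrt\kappa.\label{eq:Fk}
\end{align}

Apply Lemma \ref{lem:main} with $L=L_n$ and $H=2C_n\le2L_n$. Since $M_j$ is nondecreasing, \eqref{eq:linear} yields $C_n^2\le(2C_n+1/\mu)\rho_n$. Take square roots, sum over $n$, take expectations and use the Cauchy--Schwarz inequality. With \eqref{eq:rho}, this gives
\begin{align}
\kappa^2\le(2\kappa+\beta)\,\FM,\qquad\beta=\frac{\e[N(t_0)]}{\mu t_0}.
\end{align}
The function $x\mapsto x^2/(2x+\beta)$ is increasing on $[0,\infty)$, so \eqref{eq:Fk} implies $F^4\le(2F^2+\beta)\FM$. Finally, let $t_0\to\infty$ along a sequence on which $F\to\e[\Delta]$, and use $\limsup\beta\le1$.

\section{Proof of Theorem \ref{thm:rev}}\label{app:rev}
We apply the argument of \cite{ch}, conditioning on the state midway between the sample and the present. By reversibility,
\begin{align}
m(t)=\sum_{i,j}\pi_iP_{ij}(t/2)P_{ji}(t/2)=\sum_{i,j}\pi_jP_{ji}(t/2)^2=c(t/2).
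\end{align}
The function $f$ takes values in $[1/S,1]$. It is nonincreasing, because
\begin{align}
f(s+t)=\sum_i\pi_i\max_j\sum_kP_{ik}(s)P_{kj}(t)\le\sum_k\pi_k\max_jP_{kj}(t)=f(t).
\end{align}
Every probability vector $p$ satisfies $\|p\|^2\ge\varphi(\max_jp_j)$, by the Cauchy--Schwarz inequality on its other $S-1$ entries. The function $\varphi$ is convex and increasing on $[1/S,1]$. Therefore
\begin{align}
m(t)=c(t/2)\ge\varphi(f(t/2))\ge\varphi(f(t)).
\end{align}
Integrating against $a(t)$ and using Jensen's inequality gives $\FM\ge\varphi(\FMAP)$. The bounds in \eqref{eq:rev} follow from $\varphi(x)\ge x^2\ge2x-1$ and from
\begin{align}
\frac x{\varphi(x)}=\frac{S-1}{Sx+1/x-2}\le\frac{S-1}{2\sqrt S-2}=\frac{1+\sqrt S}2,
\end{align}
where equality holds at $x=1/\sqrt S$.

For the converse, let $y=(1-x)/(S-1)<x$ and $\pi=(x,y,\dots,y)$. Take $Q=q(\mathbf 1\pi-I)$, where $\mathbf 1$ is the all-ones column. This chain is time-reversible, has a unique stationary maximum, and satisfies
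\begin{align}
P(t)=e^{-qt}I+(1-e^{-qt})\mathbf 1\pi,\qquad\tau^*=\frac1q\ln\Big(1+\frac1{x-y}\Big).
\end{align}
As $q\to\infty$, we have $\tau^*\to0$, and $m(t)\to\varphi(x)$ and $f(t)\to x$ for every $t>0$. Dominated convergence gives the three stated limits. The choice $x=1/\sqrt S$ shows that the factor $(1+\sqrt S)/2$ is optimal. The factor $2$ is optimal because $(1-\varphi(x))/(1-x)\to2$ as $x\to1$.

\end{document}
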